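# Recovering a sparse spatial weights matrix from one cross-section of a multivariate spatial autoregressive model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multivariate spatial autoregressive model with $n$ units and $q$ responses when the weights matrix is unknown and no candidates, instruments or repeated observations are available. The errors may be correlated across units, with an unknown covariance that is separable between units and responses. We first show that two responses identify the weights matrix among nonnegative, row-normalized, intransitive networks. The conditions are that the standardized autoregressive coefficient matrix is not normal and that the network is not balanced with respect to the error precision.

For estimation, we assume that these conditions and stability hold with fixed margins, the weights matrix and the error precision across units are sparse, the links are not weak, the errors are sub-Gaussian, and the covariate effects are bounded. If $C\log n\le q\le n^{1/4}$, one cross-section then reveals every link and its direction with high probability, and gives all weights with error of order $\sqrt{\log n/q}$. Both the order $\log n$ and this rate are optimal. The links can be computed in quasi-polynomial time when $q$ is of order $\log n$, and in polynomial time under additional sign conditions.

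## 1. Introduction

In the spatial autoregressive (SAR) model of Cliff and Ord (1973), each outcome depends on a weighted average of the other outcomes. The weights describe who influences whom, and they are rarely observed. Manski (1993) raised two difficulties: the reference groups must be specified, and influence must be distinguished from correlated shocks.

The multivariate SAR (MSAR) model allows several responses per unit. Yang and Lee (2017) and Zhu et al. (2020) estimated it with a given weights matrix. Miao, Fang, Zhu and Wang (2025), extending Zhang and Yu (2018), showed how to select or average over a list of candidate matrices. Their selection is consistent when the list contains the truth. They noted that this is hard to verify, and suggested using a separate panel on the same units to estimate the matrix itself.

Panel data are indeed the standard route. De Paula, Rasul and Souza (2025) identify the network from the reduced-form effects of exogenous covariates. Lam and Souza (2020) estimate a combination of candidates with a sparse correction. Juodis, Kapetanios and Sarafidis (2026) recover the links exactly, given instruments and sufficiently many periods. Without repeated observations of the same units, Lewbel, Qu and Tang (2023) estimate social effects from many groups whose links are unobserved.

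A second literature uses covariances. A single covariance matrix leaves a rotation ambiguity for directed graphs (Han, Rajan and Leus, 2026), which Shafipour et al. (2026) address with several input processes and prior information on the inputs. Undirected graphs can be learned from one data array when the precision matrix is a Kronecker product (Zhou, 2014) or a Kronecker sum (Greenewald, Zhou and Hero, 2019) of sparse matrices; see also Wang, Jang and Hero (2020). Dagan et al. (2021) give one-sample bounds for Ising models. These one-sample results concern conditional dependence, and do not separate directed influence from correlated errors.

We show that the responses of one cross-section can replace the candidate list, the instruments and the panel. The contributions are the following.

1. With $q\ge2$, the weights matrix is point identified under three explicit conditions, even when the errors have an arbitrary separable covariance. None of the three can simply be dropped (Theorem 3.1 and Remark 2).
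2. Under quantitative versions of these conditions, sparsity, sub-Gaussian errors and bounded covariate effects, all directed links are recovered exactly from one cross-section with $C\log n\le q\le n^{1/4}$. The $q\times q$ parameter matrices are unknown and may be dense (Theorem 4.1).
3. With normal errors, no covariate effects and $q=o(\log n)$, no method finds a nonvanishing fraction of the links. The rate for the weights is also optimal (Theorem 4.2).
4. The links can be computed in quasi-polynomial time at the threshold. Polynomial time suffices under sign conditions, or when a sparse set containing the supports of the weights matrix and the error precision is known (Theorem 5.1).

Section 2 describes the model. Sections 3 and 4 treat identification and estimation, Section 5 treats computation, and Section 6 concludes. The Appendices contain the proofs.

## 2. Multivariate Spatial Autoregressive Model

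We observe one $n\times q$ matrix $Y$ satisfying
$$
Y=WYD+XB+E,\qquad \mathbb E(E)=0,\qquad \operatorname{cov}\{\operatorname{vec}(E)\}=\Sigma\otimes\Psi^{-1},\tag{1}
$$
where $X$ is nonstochastic. The $n\times n$ matrix $W$ is nonnegative, has zero diagonal, and satisfies $W\mathbf 1=\mathbf 1$. A *link* is an ordered pair $(i,j)$ with $W_{ij}>0$. The matrices $\Sigma\in\mathbb R^{q\times q}$ and $\Psi\in\mathbb R^{n\times n}$ are positive definite, and we fix their common scale by $\mathbf 1^T\Psi\mathbf 1=n$.

We call $\theta=(W,D,\Sigma,\Psi)$ a *structure*. It is *stable* if $D$ has spectral radius below one. All four components are unknown.

**Remark 1.** The model of Miao et al. (2025) has $\Psi=I$. A general $\Psi$ allows unequal variances, group effects, and errors that are autoregressive on another unknown network. Separability requires this error dependence to have the same spatial pattern for all responses.

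Let $S=I-D^T\otimes W$ and define $\Theta=\Theta(\theta)=S^T(\Sigma^{-1}\otimes\Psi)S$. For a stable structure, $\operatorname{vec}(Y)$ has covariance $\Omega=\Theta^{-1}$. Put
$$
H=I-W,\qquad J=(I-D^T)^{-1}D^T,\qquad G=(I-D)\Sigma^{-1}(I-D^T).
$$
Since $S=\{(I-D^T)\otimes I\}(I+J\otimes H)$, we have
$$
\Theta=(I+J\otimes H)^T(G\otimes\Psi)(I+J\otimes H)=\sum_{a=1}^4U_a\otimes V_a,\tag{2}
$$
where
$$
(U_1,\dots,U_4)=(G,\ GJ,\ J^TG,\ J^TGJ),\qquad (V_1,\dots,V_4)=(\Psi,\ \Psi H,\ H^T\Psi,\ H^T\Psi H).
$$
The $q\times q$ block of $\Theta$ belonging to units $i$ and $j$ is $\Theta_{ij}=\sum_a(V_a)_{ij}U_a$. Blocks of other $nq\times nq$ matrices are indexed in the same way.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, nuclear and largest-entry norms. For a $q\times q$ matrix, $|A|_q=\|A\|_F/\sqrt q$. Define
$$
\operatorname{dist}(\Theta,\Theta')=\max_{i,j}|\Theta_{ij}-\Theta'_{ij}|_q,
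$$
$$
\operatorname{err}(\theta,\theta')=\|W-W'\|_{\max}+\|\Psi-\Psi'\|_{\max}+|D-D'|_q+|\Sigma-\Sigma'|_q.
$$
A set of pairs is *$m$-sparse* if it has at most $m$ elements in each row and each column. A matrix is $m$-sparse if its support is.

One number $L\ge2$ will bound all constants in our conditions. The letter $c$ denotes positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le L^cb$.

## 3. Identification of Spatial Weights Matrix

The starting point is that $H\mathbf 1=0$ removes two terms of (2) from the block row sums:
$$
\sum_j\Theta_{ij}=\psi_iG+h_iJ^TG,\qquad \psi=\Psi\mathbf 1,\quad h=H^T\Psi\mathbf 1.\tag{3}
$$
If $h\neq0$, these sums determine $G$, and they determine $J$ up to an affine change, without knowledge of the network. Stability and the signs of the weights then remove the affine change. Let $D_0=\Sigma^{1/2}D\Sigma^{-1/2}$. We use three conditions.

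**(A1)** $D_0$ is not normal, that is, $D_0D_0^T\ne D_0^TD_0$.

**(A2)** The network is not balanced, that is, $W^T\Psi\mathbf 1\ne\Psi\mathbf 1$.

**(A3)** $W$ is *intransitive*: $W_{ik}W_{kj}>0$ and $W_{ij}=0$ for some distinct $i,j,k$.

Condition (A1) says that no real or complex linear change of the responses splits (1) into uncorrelated univariate models. It holds, for instance, when $q=2$, $D$ is diagonal with distinct entries, and the two errors are correlated.

For $\Psi=I$, condition (A2) says that the column sums of $W$ are not all equal. This holds for the row-normalized contiguity matrix of any connected graph with unequal degrees. Intransitive triads, as in (A3), were used by Bramoullé, Djebbari and Fortin (2009) to obtain instruments in a known network.

**Theorem 3.1.** *Let $\theta$ be a stable structure satisfying (A1)–(A3), and let $\theta'$ be any stable structure satisfying (A3). If they give the same covariance of $\operatorname{vec}(Y)$, then $\theta'=\theta$.*

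Appendix A gives the proof. The theorem uses no covariates, sparsity or higher moments.

**Remark 2.** The conclusion can fail if any one condition is removed.

(a) If $D=\rho I$, then $\Theta=\Sigma^{-1}\otimes\{(I-\rho W)^T\Psi(I-\rho W)\}$. Every $W'$ fits after adjusting $\Psi$ and the scale of $\Sigma$. This case includes $q=1$ and independent replications of a univariate SAR model.

(b) Let $q=2$ and $\Psi=I$, and let $W$ be a directed cycle on $n\ge3$ units. Take $D=\frac12e_1e_2^T$ and $\Sigma=\operatorname{diag}(1,3/4)$. Then
$$
\Theta=\tfrac43I-\tfrac23e_2e_1^T\otimes W-\tfrac23e_1e_2^T\otimes W^T.
$$
The structure $(W^T,D^T,\operatorname{diag}(3/4,1),I)$ gives the same matrix. Both satisfy (A1) and (A3).

(c) In (b), replace $\Psi$ by a nonconstant diagonal matrix, so that (A2) holds. For small $t>0$, put $H'=s(I+tH)^{-1}H$, with $s$ chosen to make the diagonal one. Put $G'=G$, $J'=(J-tI)/s$ and $\Psi'=(I+tH)^T\Psi(I+tH)$. By (2), this gives a continuum of stable structures with the same $\Theta$. They satisfy (A1) and (A2), but their networks are complete.

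Estimation requires a version of Theorem 3.1 whose constants do not depend on $n$ or $q$. Let $\mathcal P(L)$ be the set of structures satisfying the following conditions.

**(C1)** $W$ and $\Psi$ are $L$-sparse, the positive entries of $W$ are at least $1/L$, and $W$ is intransitive.

**(C2)** The eigenvalues of $\Sigma$ and $\Psi$ lie in $[1/L,L]$.

**(C3)** $\sum_{k\ge0}\|D^k\|\,\|W^k\|\le L$.

**(C4)** $|D_0D_0^T-D_0^TD_0|_q\ge1/L$ and $\|(I-W^T)\Psi\mathbf 1\|\ge\sqrt n/L$.

Condition (C3) is a uniform form of stability, and (C4) is a uniform form of (A1) and (A2). For an example with fixed $L$ and arbitrary even $n\ge4$ and $q$, take a directed cycle, let the diagonal matrix $\Psi$ alternate between $1/2$ and $3/2$, and repeat the blocks $D,\Sigma$ of Remark 2(b) along the diagonal.

Competing structures may lie in a larger set $\mathcal Q(L)$. Its members satisfy (C1) and (C2), have the singular values of $I-D$ in $[1/L,L]$, and satisfy $\operatorname{tr}\{(I-D)^{-1}\}\ge q/2$.

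**Theorem 3.2.** *For all $\theta\in\mathcal P(L)$ and $\theta'\in\mathcal Q(L)$,*
$$
\operatorname{err}(\theta,\theta')\lesssim\operatorname{dist}\{\Theta(\theta),\Theta(\theta')\}.
$$

This is also proved in Appendix A. It reduces network recovery to estimating every block of $\Theta$.

## 4. Estimation of Spatial Weights Matrix

Each block of $\Theta$ has $q^2$ entries, while a pair of units supplies only $2q$ observations. We therefore learn the span of the $U_a$ by pooling over units, and then learn each row of the $V_a$ by pooling over responses.

Center the columns of $Y$, and keep the name $Y$ for the result. Let $y_i^T$ be its $i$-th row and $y=\operatorname{vec}(Y)$. Put $\delta=\sqrt{\log n/q}$ and $d=L^5$. Let $\mathcal R$ be the linear rearrangement with $\mathcal R(U\otimes V)=\operatorname{vec}(U)\operatorname{vec}(V)^T$.

The procedure takes an accuracy level $\eta$ and a family $\mathfrak S$ of symmetric $m$-sparse sets containing the diagonal. By default, $\eta=L^c\delta$, $m=d$, and $\mathfrak S$ contains all such sets. The exponents in the tuning constants are sufficiently large absolute constants, fixed in the order in which the proof uses them.

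**Step 1.** Let $\widetilde\Theta$ minimize
$$
y^T\Theta'y-\log\det\Theta'+\lambda\|\mathcal R(\Theta')\|_*,\qquad \lambda=L^cm^2\sqrt{n\log n}.
$$
The minimum is over symmetric $\Theta'$ with eigenvalues in $[L^{-5},L^5]$ whose nonzero blocks lie in some member of $\mathfrak S$.

**Step 2.** Replace $\widetilde\Theta$ by its best Frobenius approximation with $d$-sparse block support. Reshape the four leading right singular vectors of its rearrangement into $n\times n$ matrices of Frobenius norm $\sqrt n$. Truncate their entries to $[-L^c,L^c]$, and call the results $\widetilde V_1,\dots,\widetilde V_4$.

**Step 3.** Compute $(\widehat U_1,\dots,\widehat U_4)=\widehat T\widehat Q^{-1}$, where $\widehat Q\in\mathbb R^{4q\times4q}$ and $\widehat T\in\mathbb R^{q\times4q}$ have blocks
$$
\widehat Q_{ab}=n^{-1}Y^T\widetilde V_a^T\widetilde V_bY,\qquad \widehat T_b=n^{-1}\operatorname{tr}(\widetilde V_b)I_q.
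$$

**Step 4.** For $a,b\le4$ and $i,j,k\le n$, set
$$
\widehat\Pi_{(b,k),(a,j)}=q^{-1}y_k^T\widehat U_b^T\widehat U_ay_j,\qquad \widehat r^{(i)}_{(b,k)}=q^{-1}\operatorname{tr}(\widehat U_b)1\{k=i\}.
$$
For each $i$, minimize $\|z\|_1$ subject to $\|\widehat\Pi z-\widehat r^{(i)}\|_{\max}\le L^c\eta$, and put $(\widehat V_a)_{ij}=z_{(a,j)}$. Let $\widehat\Theta=\sum_a\widehat U_a\otimes\widehat V_a$.

**Step 5.** Return any $\widehat\theta\in\mathcal Q(2L)$ with $\operatorname{dist}\{\Theta(\widehat\theta),\widehat\Theta\}\le L^c\eta$.

If a step is undefined, the output is arbitrary.

**Remark 3.** Penalizing the nuclear norm of the rearrangement follows Tsiligkaridis and Hero (2013). Step 3 solves equations of score matching type (Hyvärinen, 2005), and Step 4 adapts the constrained $\ell_1$ method of Cai, Liu and Luo (2011). Step 1 controls only an average error over units. Step 3 brings the estimated factors close to nonrandom matrices in spectral norm, which lets Step 4 reuse the data at every unit.

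We need two further conditions.

**(C5)** $\operatorname{vec}(E)$ is a fixed linear function of independent variables with mean zero, variance one and sub-Gaussian norm at most $L$.

**(C6)** All rows of $XB$ lie within Euclidean distance $L$ of a common vector.

Condition (C6) leaves the intercepts unrestricted and bounds the remaining covariate effects. It permits $B=0$.

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Suppose that (C1)–(C6) hold and $L^{c_0}\log n\le q\le n^{1/4}$. Then, with probability at least $1-1/n$, the default procedure gives a matrix $\widehat W$ with exactly the same links as $W$, and*
$$
\operatorname{err}(\widehat\theta,\theta)\lesssim\sqrt{\frac{\log n}{q}}.
$$

Appendix B gives the proof. All constants are polynomial in $L$, so the degrees may grow with $n$.

**Remark 4.** Let $W_1,\dots,W_K$ be any candidate list, with no restriction on $K$. By the triangle inequality, $\min_k\|\widehat W-W_k\|_{\max}$ estimates the distance from $W$ to the list within $L^c\delta$. Under the conditions of Theorem 4.1, one can therefore check whether the list contains the truth, up to this resolution. The same argument applies to its convex hull.

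The next theorem shows that these orders cannot be improved for fixed $L$.

**Theorem 4.2.** *Let the errors be normal, let $B=0$, and fix any $\theta\in\mathcal P(L)$.*

*(i) Relabel the units by an unobserved uniformly random permutation. For any procedure that lists at most $Ln$ ordered pairs, the expected fraction of true links in the list is $\lesssim q/\log n$. This holds even if the procedure knows $\theta$ up to relabeling.*

*(ii) Suppose that $n\ge256$, $q\ge\log n$, and at least $\sqrt n$ rows of $W$ have two or more links. For every estimator $\widehat W$, there is $\theta'\in\mathcal P(2L)$ under which $\|\widehat W-W'\|_{\max}\gtrsim\sqrt{\log n/q}$ with probability at least $1/2$.*

Appendix C gives the proof. Thus, when $q$ is fixed and the covariates are uninformative, outside information such as a candidate list is necessary for recovering the links.

## 5. Computation

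Steps 2–5 can be carried out in polynomial time, and Step 1 is convex for each member of $\mathfrak S$. The remaining task is to make $\mathfrak S$ small. For this purpose, consider two sign conditions.

**(C7)** Every nonzero off-diagonal entry of $\Psi$ is at most $-1/L$, and $\operatorname{tr}(\Sigma D)\ge q/L$.

**(C8)** $\operatorname{tr}\{(D^a)^T\Sigma D^b\}\ge0$ for all integers $a,b\ge0$.

The first part of (C7) holds for every diagonal $\Psi$. Condition (C8) holds if $D$ and $\Sigma$ are entrywise nonnegative, or if $D$ is diagonal and nonnegative.

**Theorem 5.1.** *Fix $L$ and $\alpha\in(0,1/2)$. There is $C=C(L,\alpha)$ such that, under (C1)–(C6) and $C\log n\le q\le n^{1/4}$, the links of $W$ can be recovered exactly with probability at least $1-1/n$:*

*(i) in time $\exp\{O(q^2\log q)\}$, with no further condition;*

*(ii) in polynomial time, given an $L$-sparse set containing the supports of $W$ and $\Psi$;*

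*(iii) in polynomial time under (C7) and (C8);*

*(iv) in polynomial time under (C7), when the data are generated with $\rho D$ in place of $D$, for every $\rho\in[1/2,1]$ outside a set of Lebesgue measure at most $\alpha$. The exceptional set may depend on $\theta$, and $\rho$ need not be known.*

Appendix D gives the proof.

## 6. Concluding Remarks

Several responses on one network carry information that replications of a univariate model do not. Under (A1)–(A3), they separate directed influence from separable correlated errors. Under (C1)–(C6) with fixed $L$, order $\log n$ responses are necessary and sufficient for recovering the network from one cross-section.

The estimation theory has limits. It excludes networks with very large hubs, dense error precision across units, and covariate effects violating (C6). The restriction $q\le n^{1/4}$ comes from our concentration argument. The tuning depends on $L$, the powers of $L$ are not optimized, and we have not studied numerical performance. Whether polynomial time is possible throughout $\mathcal P(L)$ remains open.

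## Appendices

We repeatedly use two facts: an $m$-sparse matrix $V$ satisfies $\|V\|\le m\|V\|_{\max}$ and $\|V\mathbf 1\|\le\sqrt m\|V\|_F$.

### A. Proofs of Theorems 3.1 and 3.2

**Lemma A.1.** *Let $\theta\in\mathcal P(L)$.*

*(a) The eigenvalues of $\Theta$ lie in $[L^{-4},L^4]$, and $\|U_a\|,\|V_a\|\lesssim1$. All $V_a$ vanish outside one symmetric $L^5$-sparse set containing the diagonal.*

*(b) $q^{-1}\operatorname{tr}(J)+1/2\ge1/(4L)$, and $\theta\in\mathcal Q(L)$.*

*(c) For $z\in\mathbb R^4$, $|\sum_az_aU_a|_q\gtrsim\|z\|$ and $\|\sum_az_aV_a\|_F\gtrsim\sqrt n\|z\|$.*

*Proof.* Since $\|W^k\|\ge1$, condition (C3) bounds the norms of $S$, $S^{-1}$, $I-D$ and $(I-D)^{-1}$ by $L$. The supports of the $V_a$ lie in that of $(I+W)^T(|\Psi_{ij}|)(I+W)$, which is $L(L+1)^2$-sparse. This gives (a).

By (C3), each eigenvalue $\zeta$ of $D$ has $|\zeta|\le1-1/L$. Hence
$$
\operatorname{Re}\frac{\zeta}{1-\zeta}+\frac12=\frac{1-|\zeta|^2}{2|1-\zeta|^2}\ge\frac1{4L}.
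$$
Together with $I+J=(I-D^T)^{-1}$, this gives (b).

For (c), the matrices $\Sigma^{1/2}U_a\Sigma^{1/2}$ are obtained from $I,D_0^T,D_0,D_0D_0^T$ by a fixed invertible change of coefficients. It suffices to consider
$$
Z=z_1I+z_2D_0^T+z_3D_0+z_4D_0D_0^T,\qquad \gamma=|Z|_q.
$$
Let $\Delta=D_0D_0^T-D_0^TD_0$. This is the commutator of $D_0-D_0^T$ with $D_0^T$, so $|D_0-D_0^T|_q\gtrsim1$. The antisymmetric part of $Z$ then gives $|z_2-z_3|\lesssim\gamma$.

Let $Z_s$ be the symmetric part, $b=(z_2+z_3)/2$ and $F=z_4D_0+bI$. Then
$$
FF^T=z_4Z_s+(b^2-z_1z_4)I.
$$
The matrices $FF^T$ and $F^TF$ have the same eigenvalues. Both are therefore within $|z_4|\gamma$ of the same multiple of $I$ in $|\cdot|_q$. Their difference is $z_4^2\Delta$, so $|z_4|\le2L\gamma$. It follows that $|z_1I+b(D_0+D_0^T)|_q\lesssim\gamma$. Taking the commutator with $D_0$ gives $|b|\lesssim\gamma$, and then $|z_1|\lesssim\gamma$.

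Now let $Z=\sum_az_aV_a$ and $\|Z\|_F=\gamma\sqrt n$. Sparsity gives $\|Z\mathbf 1\|,\|Z^T\mathbf 1\|\lesssim\gamma\sqrt n$. We have
$$
\mathbf 1^TZ\mathbf 1=z_1n,\qquad Z\mathbf 1=z_1\psi+z_3h,\qquad Z^T\mathbf 1=z_1\psi+z_2h.
$$
By (C4), $|z_1|,|z_2|,|z_3|\lesssim\gamma$. Finally, $\operatorname{tr}(V_4)\ge n/L$ gives $|z_4|\lesssim\gamma$. ∎

**Proof of Theorem 3.2.** Let $\epsilon=\operatorname{dist}\{\Theta(\theta),\Theta(\theta')\}$. Since $\operatorname{err}(\theta,\theta')\lesssim1$, we may assume $\epsilon\le L^{-c}$ for any fixed large $c$. Write $\approx$ for a difference $\lesssim\epsilon$. Differences are measured by absolute value for scalars, by $|\cdot|_q$ for $q\times q$ matrices, and by the spectral norm for $n\times n$ matrices.

*Determining $J$ up to an affine change.* By sparsity and (3), uniformly in $i$,
$$
\psi_iG+h_iJ^TG\approx\psi_i'G'+h_i'J'^TG'.
$$
The averages of $\psi_i$ and $\psi_i'$ are one, and those of $h_i$ and $h_i'$ are zero. Averaging gives $G\approx G'$.

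Next multiply by $h_i$ and average. Using $\|h\|^2/n\ge L^{-2}$ and $\|G^{-1}\|\lesssim1$, we obtain
$$
J\approx tI+sJ',\qquad t=\frac{h^T(\psi'-\psi)}{\|h\|^2},\quad s=\frac{h^Th'}{\|h\|^2},\quad |t|,|s|\lesssim1.\tag{4}
$$
Lemma A.1(c) gives $1\lesssim|GJ-tG|_q\lesssim|s|+\epsilon$. Thus $|s|\gtrsim1$.

*Relating the two networks.* In formula (2) for $\theta'$, replace $G'$ by $G$ and $J'$ by $(J-tI)/s$. Each block changes by $\lesssim\epsilon$. The factor $I+J'\otimes H'$ becomes $I\otimes A+J\otimes H'/s$, where $A=I-(t/s)H'$.

By Lemma A.1(c), we can compare the coefficients of $U_1$ and $U_2$ in each block. Sparsity turns these entrywise comparisons into
$$
\Psi\approx A^T\Psi'A,\qquad \Psi H\approx A^T\Psi'H'/s.\tag{5}
$$
The first relation shows that $A^T\Psi'$ is invertible, with inverse $A(A^T\Psi'A)^{-1}$ of norm $\lesssim1$. The two relations give $A^T\Psi'(AH-H'/s)\approx0$, and hence $AH\approx H'/s$. Equivalently,
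$$
H'(I+tH)=sH+R,\tag{6}
$$
where $R$ is $L^c$-sparse and $\|R\|\lesssim\epsilon$. With $w=(W'W)_{11}\in[0,1]$, the $(1,1)$ entry of (6) reads
$$
s\approx1+t(1+w).\tag{7}
$$

*The sign of $s$.* Let $\kappa=q^{-1}\operatorname{tr}(J)+1/2\ge1/(4L)$, and define $\kappa'\ge0$ in the same way. By (4) and (7),
$$
\kappa\approx s\kappa'+t+(1-s)/2\approx s\kappa'+t(1-w)/2.
$$
If $s<0$, then (7) forces $t<0$, and the right side is nonpositive. This is impossible for small $\epsilon$. Therefore $s\gtrsim1$.

*The size of $t$.* Suppose that $t>L^c\epsilon$ with $c$ large. The off-diagonal entries of (6) give
$$
(1+t)W'_{ij}=(s-t)W_{ij}+t(W'W)_{ij}-R_{ij},
$$
and $s-t\ge1/2$ by (7). Since positive weights are at least $1/L$, every link of $W$ is a link of $W'$. Moreover, $W'_{ik}W_{kj}>0$ with $j\ne i$ implies $W'_{ij}>0$. Induction along a shortest path shows that $W'_{ij}>0$ whenever $j\ne i$ is reachable from $i$ in $W$.

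Conversely, $H'=(sH+R)(I+tH)^{-1}$, and
$$
(I+tH)^{-1}=\frac1{1+t}\sum_{k\ge0}\Big(\frac t{1+t}\Big)^kW^k
$$
has entries in $[0,1]$. If $j\ne i$ is not reachable from $i$, the $(i,j)$ entry of $H(I+tH)^{-1}$ vanishes. Since $R$ is sparse, $W'_{ij}\lesssim\epsilon$, and so $W'_{ij}=0$. The links of $W'$ are thus exactly the reachable pairs of distinct units in $W$. This contradicts the intransitivity of $W'$.

Suppose instead that $t<-L^c\epsilon$. With $t'=-t/s>0$ and $s'=1/s$, equation (6) becomes $(I+t'H')H=s'H'-R/s$. Its diagonal gives $s'-t'\ge1/2$, and its off-diagonal entries give
$$
(1+t')W_{ij}=(s'-t')W'_{ij}+t'(W'W)_{ij}+R_{ij}/s.
$$
Repeat the preceding argument, extending paths at their initial point and using $H=(I+t'H')^{-1}(s'H'-R/s)$. The links of $W$ are then exactly the reachable pairs of distinct units in $W'$, contradicting the intransitivity of $W$.

Hence $t\approx0$ and $s\approx1$. Relations (4)–(6) give $J'\approx J$, $\Psi'\approx\Psi$ and $W'\approx W$. Finally,
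$$
I-D^T=(I+J)^{-1},\qquad \Sigma^{-1}=(I+J)^TG(I+J).
$$
All the inverses involved have norm $\lesssim1$ for both structures, so $D'\approx D$ and $\Sigma'\approx\Sigma$. ∎

**Proof of Theorem 3.1.** Since $\|W^k\|\le\sqrt n$, stability makes the series in (C3) finite. The calculation in Lemma A.1(b) shows that a stable $D'$ has $\operatorname{tr}\{(I-D')^{-1}\}\ge q/2$. Sparsity is automatic when $L\ge n$. Thus $\theta\in\mathcal P(L)$ and $\theta'\in\mathcal Q(L)$ for some finite $L$, and Theorem 3.2 applies with distance zero. ∎

### B. Proof of Theorem 4.1

Write $\ell=\log n$, so that $\ell\le q\le n^{1/4}$. Let $Y^0=\sum_kW^kED^k$, with rows $(y_i^0)^T$ and row average $\bar y^T$. The mean of the uncentered response is $\sum_kW^kXBD^k$. By (C3), (C6) and row normalization, the centered response is therefore
$$
Y=Y^0+N-\mathbf 1\bar y^T,
$$
where $N$ is nonrandom and its rows have norm $\lesssim1$. Put $\Omega(V)=\sum_{j,k}V_{jk}\Omega_{jk}=\mathbb E\{(Y^0)^TVY^0\}$.

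We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $\xi$ has independent centered coordinates with sub-Gaussian norm at most $L$, then for any fixed $A$ and $x>0$,
$$
|\xi^TA\xi-\mathbb E\,\xi^TA\xi|\le cL^2(\|A\|_F\sqrt x+\|A\|x)\tag{8}
$$
with probability at least $1-2e^{-x}$. By (C5) and $\|\Omega\|\le L^4$, the same bound holds for $\operatorname{vec}(Y^0)$, with $L^c$ in place of $cL^2$. In particular, a fixed orthogonal projection of rank $r$ maps $\operatorname{vec}(Y^0)$ to a vector of squared norm $\lesssim r+x$, with this probability.

**Lemma B.1.** *Fix at most twenty nonrandom matrices $F\in\mathbb R^{n\times n}$ and at most twenty nonrandom matrices $A\in\mathbb R^{q\times q}$, all of norm $\lesssim1$. With probability at least $1-1/n$, the following hold for these matrices, for every $m$, and for every $m$-sparse $V$:*

*(a) $\|Y^TVY\|\lesssim\sqrt{mn}\,\|V\|_F$;*

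*(b) $\|Y^TVY-\Omega(V)\|_F\lesssim m^2\sqrt{n\ell}\,\|V\|_F$;*

*(c) $\|Y^TFY-\Omega(F)-N^TFN\|\lesssim\sqrt{nq}$;*

*(d) $\max_{j,k}|y_k^TAy_j-\operatorname{tr}(A\Omega_{jk})|\lesssim\sqrt{q\ell}$ and $\max_j\|y_j\|^2\lesssim q$.*

*Proof.* Each union bound below is taken with failure probability at most $n^{-2}$. The projection bound gives $\|\bar y\|^2\lesssim q/n$, so the rows of $Y-Y^0$ have norm $\lesssim1$.

(a) Take a $1/2$-net of the unit sphere of $\mathbb R^q$ with at most $5^q$ points. Apply the projection bound, with a union bound over the net and over all sets of rows. Every submatrix of $Y^0$ with $r$ rows then has squared norm $\lesssim q+r\log(en/r)$. In particular, $\|Y^0\|,\|Y\|\lesssim\sqrt n$ and $\|y_j^0\|^2,\|y_j\|^2\lesssim q$.

For any unit vector $u$, the $r$-th largest of the numbers $(u^Ty_i^0)^2$ is $\lesssim q/r+\log(en/r)$. Squaring and summing gives
$$
\sum_i(u^Ty_i^0)^4\lesssim q^2+n\lesssim n,
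$$
and the same bound holds for the $y_i$. For unit vectors $u$ and $v$, Cauchy–Schwarz gives
$$
|u^TY^TVYv|\le\|V\|_F\Big\{\sum_{V_{ij}\neq0}(u^Ty_i)^2(v^Ty_j)^2\Big\}^{1/2}\lesssim\sqrt{mn}\,\|V\|_F.
$$
This proves (a), and also its analogue for $Y^0$.

(b) Let $\Xi(V)=(Y^0)^TVY^0-\Omega(V)$ and
$$
\mathcal B=\{U\in\mathbb R^{q\times q}:\|U\|_F\le1,\ \|U\|\le\ell^{-1/2}\}.
$$
In the norm whose unit ball is $\mathcal B$, this set has a $1/2$-net of size at most $5^{q^2}$. There are at most $(2n^2+1)^r$ matrices with entries in $\{0,\pm1\}$ and at most $r$ nonzero entries. Apply (8) to $U\otimes V$ with $x=c(q^2+r\ell)$, for all net points $U$, all such sign matrices $V$, and all $r$. For those $V$ that are $m$-sparse, this gives
$$
\sup_{U\in\mathcal B}|\langle U,\Xi(V)\rangle|\lesssim\sqrt{rx}+mx/\sqrt\ell\lesssim m(q^2+r\sqrt\ell).
$$

Now let $V$ be $m$-sparse with $\|V\|_F=1$, and order its nonzero entries by decreasing magnitude. The entries of ranks $2^k,\dots,2^{k+1}-1$ have magnitude at most $2^{-k/2}$. They form $2^{-k/2}$ times a convex combination of $m$-sparse sign matrices with at most $2^k$ nonzero entries. Summing over $2^k\le mn$ gives
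$$
\sup_{U\in\mathcal B}|\langle U,\Xi(V)\rangle|\lesssim m(q^2+\sqrt{mn\ell})\lesssim m^2\sqrt{n\ell}.
$$

By splitting its singular values at $\ell^{-1/2}$, any $U$ with $\|U\|_F\le1$ is a member of $\mathcal B$ plus a matrix of nuclear norm at most $\sqrt\ell$. The second matrix contributes at most $\sqrt\ell\,\|\Xi(V)\|\lesssim\sqrt{mn\ell}$. Here we used (a) for $Y^0$ and $\|\Omega(V)\|\le\|\Omega\|\sum_{i,j}|V_{ij}|$. This proves (b) for $Y^0$.

Finally, $V(Y-Y^0)$ and $V^T(Y-Y^0)$ have Frobenius norm $\lesssim\sqrt m$. Replacing $Y^0$ by $Y$ therefore adds $\lesssim\sqrt{mn}$.

(c) Use $1/4$-nets for two unit vectors $u,v\in\mathbb R^q$, and take $x=cq$. Inequality (8) bounds $u^T\Xi(F)v$ by $L^c\sqrt{nq}$. The cross terms between $Y^0$ and $N$ are linear forms in $\operatorname{vec}(Y^0)$ with coefficient norm $\lesssim\sqrt n$, so the projection bound gives the same order. Centering adds the same order because $\|\mathbf 1\bar y^T\|\lesssim\sqrt q$.

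(d) For $Y^0$, apply (8) with $x=c\ell$ and a union bound over $j,k$. Replacing $Y^0$ by $Y$ adds $\lesssim\sqrt q$. ∎

We now specify the fixed matrices. Multiply the identity
$$
\sum_j\Theta_{ij}\Omega_{jk}=1\{i=k\}I_q\tag{9}
$$
by $(V_b)_{ik}/n$ and sum over $i,k$. This gives $(U_1,\dots,U_4)Q=T$, where
$$
Q_{ab}=n^{-1}\Omega(V_a^TV_b),\qquad T_b=n^{-1}\operatorname{tr}(V_b)I_q.
$$
For $u=(u_1^T,\dots,u_4^T)^T$, Lemma A.1 gives
$$
u^TQu=n^{-1}\mathbb E\Big\|\sum_aV_aY^0u_a\Big\|^2\gtrsim n^{-1}\Big\|\sum_au_a^T\otimes V_a\Big\|_F^2\gtrsim\|u\|^2.
$$
Let $Q^\circ_{ab}=Q_{ab}+n^{-1}N^TV_a^TV_bN$ and $(U_1^\circ,\dots,U_4^\circ)=T(Q^\circ)^{-1}$. The matrix $Q^\circ-Q$ is positive semidefinite with trace $\lesssim1$. Consequently,
$$
\|U_a^\circ\|\lesssim1,\qquad |U_a^\circ-U_a|_q\lesssim q^{-1/2}.\tag{10}
$$
From now on we work on the event of Lemma B.1, with $F=V_a^TV_b$ and with $A=I_q$ or $A=(U_b^\circ)^TU_a^\circ$. The rest of the argument is deterministic, so $\mathfrak S$ may depend on the data.

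**Lemma B.2.** *If $\Theta_0$ is feasible in Step 1 and $\mathcal R(\Theta_0)$ has rank at most five, then*
$$
\|\widetilde\Theta-\Theta\|_F\lesssim\|\Theta_0-\Theta\|_F+m^2\sqrt{n\ell}.
$$

*Proof.* Up to a constant, the unpenalized objective is $\langle\Theta',yy^T-\Omega\rangle+\mathcal K(\Theta')$, where
$$
\mathcal K(\Theta')=\operatorname{tr}(\Theta'\Omega)-\log\det(\Theta'\Omega)-nq.
$$
The eigenvalues of $\Omega^{1/2}\Theta'\Omega^{1/2}$ lie in $[L^{-9},L^9]$. Taylor's theorem gives
$$
\|\Theta'-\Theta\|_F^2\lesssim\mathcal K(\Theta')\lesssim\|\Theta'-\Theta\|_F^2.\tag{11}
$$

Let $\Delta=\widetilde\Theta-\Theta_0$. The right singular vectors of $\mathcal R(\Delta)$ with nonzero singular value correspond to $2m$-sparse matrices. Lemma B.1(b) and the choice of $\lambda$ give $|\langle\Delta,yy^T-\Omega\rangle|\le\lambda\|\mathcal R(\Delta)\|_*$.

As in Negahban and Wainwright (2011), write $\mathcal R(\Delta)=\Delta_1+\Delta_2$, where $\Delta_2$ is obtained by projecting out the row and column spaces of $\mathcal R(\Theta_0)$. Then $\operatorname{rank}(\Delta_1)\le10$, $\|\Delta_1\|_F\le\|\Delta\|_F$, and
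$$
\|\mathcal R(\Theta_0)+\Delta_2\|_*=\|\mathcal R(\Theta_0)\|_*+\|\Delta_2\|_*.
$$
Optimality of $\widetilde\Theta$ now implies
$$
\mathcal K(\widetilde\Theta)\le\mathcal K(\Theta_0)+2\lambda\|\Delta_1\|_*\le\mathcal K(\Theta_0)+2\sqrt{10}\,\lambda\|\Delta\|_F.
$$
Apply (11) and solve the resulting quadratic inequality. ∎

**Lemma B.3.** *Suppose that $\|\widetilde\Theta-\Theta\|_F\le\eta\sqrt{nq}$, where $\delta\le\eta\le L^{-c}$ for a sufficiently large $c$. Then Steps 2–5 give $\operatorname{err}(\widehat\theta,\theta)\lesssim\eta$, and $\widehat W$ has the same links as $W$. The constants do not depend on $m$.*

*Proof.* *Step 2.* The sparse approximation at most doubles the error, since $\Theta$ has $d$-sparse block support. By Lemma A.1(c), $\mathcal R(\Theta)$ has rank four and fourth singular value $\gtrsim\sqrt{nq}$. By Weyl's inequality, the four leading singular values of the rearranged approximation $\widetilde R$ are also $\gtrsim\sqrt{nq}$.

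Each corresponding right singular vector equals $\widetilde R^Tu/\sigma$, where $u$ is a unit vector and $\sigma$ is the singular value. It is within $L^c\eta$ of $\mathcal R(\Theta)^Tu/\sigma$, which lies in the span of the $\operatorname{vec}(V_a)$. Hence there is a $4\times4$ matrix $O$ with
$$
\Big\|\widetilde V_a-\sum_bO_{ab}V_b\Big\|_F\lesssim\eta\sqrt n,\qquad \|O\|,\|O^{-1}\|\lesssim1.
$$
The bounds on $O$ follow from orthonormality of the singular vectors and Lemma A.1. Truncation does not increase the error, because the target matrices have entries $\lesssim1$.

Replace the $V_a$ by their combinations under $O$, and replace the $U_a$ and $U_a^\circ$ by their combinations under $O^{-T}$. This preserves the sum in (2) and the equations defining $U_a^\circ$. It also preserves, up to powers of $L$, Lemma A.1(a,c), Lemma B.1(c,d) and (10). The last two estimates of Lemma B.1 are linear in the fixed matrices, so it does not matter that $O$ is random. We keep the same notation in the new basis.

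*Step 3.* The matrix $\widetilde V_a^T\widetilde V_b-V_a^TV_b$ is $2d^2$-sparse and has Frobenius norm $\lesssim\eta\sqrt n$. Lemma B.1(a,c) gives
$$
\|\widehat Q-Q^\circ\|\lesssim\eta+\sqrt{q/n}\lesssim\eta.
$$
Also $\|\widehat T-T\|\lesssim\eta$. Since $\lambda_{\min}(Q^\circ)\gtrsim1$, we obtain
$$
\|\widehat U_a-U_a^\circ\|\lesssim\eta,\qquad |\widehat U_a-U_a|_q\lesssim\eta.\tag{12}
$$

*Step 4.* Fix $i$ and define
$$
\Pi_{(b,k),(a,j)}=q^{-1}\operatorname{tr}(U_b^TU_a\Omega_{jk}),\quad r_{(b,k)}=q^{-1}\operatorname{tr}(U_b)1\{k=i\},\quad v_{(a,j)}=(V_a)_{ij}.
$$
Identity (9) gives $\Pi v=r$. By Lemma A.1,
$$
z^T\Pi z=q^{-1}\mathbb E\Big\|\sum_{a,j}z_{(a,j)}U_ay_j^0\Big\|^2\gtrsim\sum_j\Big|\sum_az_{(a,j)}U_a\Big|_q^2\gtrsim\|z\|^2.
$$
To compare $\widehat\Pi$ with $\Pi$, replace $\widehat U_a$ by $U_a^\circ$ using (12), apply Lemma B.1(d), and then use (10). This gives $\|\widehat\Pi-\Pi\|_{\max}\lesssim\eta$. By (12), $\|\widehat r^{(i)}-r\|_{\max}\lesssim\eta$ as well.

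The vector $v$ has at most $4d$ nonzero entries and $\|v\|_1\lesssim1$, so it is feasible. Let $v+e$ be the solution. From $\|v+e\|_1\le\|v\|_1$ and feasibility, we get $\|e\|_1\le4\sqrt d\,\|e\|$ and $\|\Pi e\|_{\max}\lesssim\eta$. Therefore
$$
\|e\|^2\lesssim e^T\Pi e\lesssim\eta\|e\|.
$$
This holds for every $i$, so $\|\widehat V_a-V_a\|_{\max}\lesssim\eta$. With (12), it gives $\operatorname{dist}(\widehat\Theta,\Theta)\lesssim\eta$.

*Step 5.* The true structure is feasible, so $\widehat\theta$ exists. Theorem 3.2, with $2L$ in place of $L$, gives $\operatorname{err}(\widehat\theta,\theta)\lesssim\eta$. The positive entries of $W$ and $\widehat W$ are at least $1/(2L)$, so their supports agree when $\eta\le L^{-c}$. ∎

For the default family, $\Theta_0=\Theta$ is feasible. Lemma B.2 gives $\|\widetilde\Theta-\Theta\|_F\lesssim\delta\sqrt{nq}$. Lemma B.3 applies with $\eta=L^c\delta$ once $c_0$ is large enough. This proves Theorem 4.1. ∎

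### C. Proof of Theorem 4.2

(i) Let $\mathbb P$ be the joint law of the permutation and the data. Under $\mathbb Q$, let the permutation be uniform and the data be independent of it, with independent standard normal entries. Lemma A.1(a) gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\lesssim nq$.

Greedy coloring divides the links into at most $4L$ classes, each consisting of links with disjoint endpoints. Fix one class, and let $Z$ count its relabeled links that appear in the list. Under $\mathbb Q$, given the list, any $k$ specified links of the class all appear with probability at most
$$
\frac{(Ln)^k}{n(n-1)\cdots(n-2k+1)}\le\Big(\frac{e^2L}n\Big)^k.
$$
It follows that
$$
\mathbb E_{\mathbb Q}(1+n)^Z=\sum_kn^k\,\mathbb E_{\mathbb Q}\binom Zk\le(1+e^2L)^n.
$$
Apply the entropy inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ with $f=Z\log(1+n)$. This gives $\mathbb E_{\mathbb P}Z\lesssim nq/\log n$. Sum over the classes, and note that $W$ has at least $n$ links.

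(ii) Let $u=L^{-c}\delta$. For each of the $n_0\ge\sqrt n$ eligible rows $i$, form $W^{(i)}=W+\Delta_i$ by moving weight $u$ between two links of that row. Expanding the powers into products gives
$$
\sum_k\|D^k\|\,\|(W+\Delta_i)^k\|\le\sum_{r\ge0}L^{r+1}(\sqrt2\,u\|D\|)^r\le2L
$$
for large $c$. The support is unchanged and $h$ moves by $\lesssim u$ in norm, so all these structures belong to $\mathcal P(2L)$.

Their precision matrices differ from $\Theta$ by $\lesssim u\sqrt q$ in Frobenius norm. By the calculation in (11), their Kullback–Leibler divergences from the original law are at most $L^cqu^2\le\frac14\log n_0$, provided the exponent defining $u$ is large enough. By Fano's inequality, every estimator of $i$ has average error probability at least $3/4-\log2/\log n_0\ge1/2$. Distinct $W^{(i)}$ are at distance $u$ in $\|\cdot\|_{\max}$, which proves the claim with threshold $u/2$. ∎

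### D. Proof of Theorem 5.1

We work on the event used in Appendix B. For one support set, Step 1 is a convex program of polynomial size, and an additive optimization error of one does not affect Lemma B.2. The sparse approximation in Step 2 is a maximum-weight bipartite matching problem with vertex capacities $d$. The rest of Steps 2–4 consists of linear algebra and linear programs.

*Implementing Step 5.* By the proof of Lemma B.3, $\Psi$ and $\Psi H$ are entrywise within $L^c\eta$ of linear combinations of the $\widehat V_a$. The matrices
$$
\Sigma^{-1}=U_1+U_2+U_3+U_4,\qquad \Sigma^{-1}(I-D^T)=U_1+U_3
$$
are within $L^c\eta$ in $|\cdot|_q$ of linear combinations of the $\widehat U_a$. All sixteen coefficients are $\lesssim1$. Enumerate them on a grid of mesh $\eta$, which has polynomial size because $\eta\ge q^{-1/2}$. At each grid point, round the four approximations as follows.

1. In the first two approximations, delete entries whose magnitude does not exceed the error bound. Symmetrize and rescale the first to obtain $\Psi'$.
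2. Multiply the second on the left by $\Psi'^{-1}$ and subtract the result from $I$. Delete entries below $1/(2L)$ and normalize the rows to obtain $W'$.
3. Let $\Sigma'^{-1}$ be the nearest symmetric matrix to the third approximation with eigenvalues in $[1/L,L]$.
4. Multiply the fourth on the left by $\Sigma'$, and clip its singular values to $[1/L,L]$ to obtain $I-D'^T$.

At the grid point nearest the correct coefficients, the first operation leaves sparse errors, which therefore have spectral norm $\lesssim\eta$. The second then gives the exact support of $W$. The last two are nearest-point maps in Frobenius norm onto sets containing the truth, so each at most doubles the error of its input.

Thus $\operatorname{err}(\theta',\theta)\lesssim\eta$, and the margin in Lemma A.1(b) ensures that $\theta'\in\mathcal Q(2L)$. This candidate passes the test in Step 5 when its exponent is large enough. We return any candidate that passes. It remains to choose $\mathfrak S$.

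(i) Enumerate all quadruples of $q\times q$ matrices with entries in $[-L^c,L^c]$ on a grid of mesh $\delta/q$. There are $\exp\{O(q^2\log q)\}$ of them, and one is within $\delta$ of $(U_a^\circ)$ in spectral norm.

Run Step 4 with each quadruple at accuracy level $\delta$. Keep the pairs at which some $|(\widehat V_a)_{ij}|$ exceeds the error bound of that step. Symmetrize this set, add the diagonal, and put it in $\mathfrak S$ if it is $d$-sparse.

For the quadruple near $(U_a^\circ)$, the set lies in the support set of Lemma A.1(a), and every omitted entry of every $V_a$ is $\lesssim\delta$. Deleting the omitted blocks changes $\Theta$ by $\lesssim\delta$ in spectral norm. It gives a feasible $\Theta_0$ whose rearrangement has rank at most four. Lemmas B.2 and B.3 apply with $\eta=L^c\delta$.

(ii) Use the single set of pairs at distance at most three in the given set, ignoring direction. By (2), $\Theta$ is feasible, and $m\lesssim1$.

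(iii) and (iv). For $\rho\in[1/2,1]$, the structure with $\rho D$ belongs to $\mathcal P(4L)$. Put $\Lambda=\Psi^{-1}$. For this structure, $q^{-1}\operatorname{tr}(\Omega_{ij})=f_{ij}(\rho)$, where
$$
f_{ij}(\rho)=\sum_{a,b\ge0}\rho^{a+b}\{W^a\Lambda(W^b)^T\}_{ij}\,q^{-1}\operatorname{tr}\{(D^a)^T\Sigma D^b\}.
$$
By (C2) and (C3), this function is analytic and bounded by $L^4$ on the unit disc.

Call a pair $i\neq j$ an *edge* if $W_{ij}\ne0$ or $\Psi_{ij}\neq0$. There are at most $2Ln$ edges. Under (C7), $\Psi$ is positive definite with nonpositive off-diagonal entries, so $\Lambda$ is entrywise nonnegative. The equation $(\Psi\Lambda)_{ij}=0$ then gives $\Psi_{ii}\Lambda_{ij}\ge|\Psi_{ij}|\Lambda_{jj}$. Hence $f_{ij}(0)\ge L^{-4}$ if $\Psi_{ij}\ne0$. If $W_{ij}>0$, then $f_{ij}'(0)\ge W_{ij}\Lambda_{jj}/L\ge L^{-3}$.

Say that an edge is *missed at level $\tau$* if $|f_{ij}(\rho)|<\tau$. Under (C8), all Taylor coefficients are nonnegative, so no edge is missed at $\rho=1$ and $\tau=L^{-4}$.

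For (iv), let $\mathcal F$ be the set of analytic functions on the unit disc with $|f|\le L^4$ and $|f(0)|+|f'(0)|\ge L^{-4}$. We claim that
$$
\omega(\tau)=\sup_{f\in\mathcal F}\operatorname{Leb}\{\rho\in[1/2,1):|f(\rho)|<\tau\}\longrightarrow0\quad\text{as }\tau\to0.
$$
Otherwise there are $f_k\in\mathcal F$ and $\tau_k\to0$ whose sublevel sets have measure bounded away from zero. By Montel's theorem, a subsequence converges locally uniformly to some $f\in\mathcal F$. This limit vanishes on the limit superior of the sublevel sets, which has positive measure. That is impossible for a nonzero analytic function.

By Markov's inequality, at most $2Ln\,\omega(\tau)/\alpha$ edges are therefore missed, for all $\rho$ outside a set of measure $\alpha$.

In both cases, join $i$ and $j$ when $|y_i^Ty_j|\ge\tau q/2$. For large $C$, Lemma B.1(d) gives $|y_i^Ty_j/q-f_{ij}(\rho)|\le\tau/4$ for all pairs, so every edge that is not missed is joined. The matrix $(f_{ij}(\rho))$ is an average of principal submatrices of $\Omega$ and has norm $\lesssim1$. The resulting graph consequently has degree $\lesssim\tau^{-2}$. Let $\mathfrak S$ consist of the single set of pairs at distance at most three in this graph. Its sparsity $m$ is bounded in terms of $L$ and $\tau$.

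Suppose that $\beta n$ edges are missed. Then $\lesssim\beta n$ units lie within distance three of a missed edge in the undirected graph of all edges. Form $\Theta_0$ by deleting the block rows and columns of these units and placing $I_q$ in their diagonal blocks. This matrix is feasible, its rearrangement has rank at most five, and $\|\Theta_0-\Theta\|_F^2\lesssim\beta nq$. Lemma B.2 gives
$$
\|\widetilde\Theta-\Theta\|_F\lesssim(\sqrt\beta+m^2\delta)\sqrt{nq}.
$$
First choose $\eta=L^{-c}$ small enough for Lemma B.3. In (iii), $\beta=0$. In (iv), choose $\tau=\tau(L,\alpha)$ so that the term involving $\beta$ is at most $\eta\sqrt{nq}/2$. Finally, choose $C(L,\alpha)$ so that the other term satisfies the same bound and $\delta\le\eta$. Lemma B.3 gives exact recovery. ∎
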